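# MILP Relaxations of Nearly Additive Size for Systems of Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed integer linear program can enforce a product of two bounded variables within error $\varepsilon=2^{-\nu}$ using $O(\nu)$ variables and constraints. This is optimal, and known formulations pay that price again for every product in a system. We show that it essentially has to be paid only once per variable. For $m$ monomials of bounded degree in $n$ variables over the unit box, and any fixed $\delta>0$, we construct relaxations with $O(m+n\nu^{1+\delta})$ variables and constraints. We determine the minimum size for every such system and every $\nu\geq2$ up to a factor $O(\log^2\nu)$. These formulations have dense and ill-conditioned matrices, but a second construction is sparse. It represents $m$ products with one $b$-digit variable exactly, using no additional binary variables and $(m+b)b^{o(1)}$ nonzero coefficients instead of $\Theta(mb)$. Finally, for every fixed nonaffine polynomial map on the unit box, the minimum size is asymptotically between $\rho\nu/2$ and $7\rho\nu$, where $\rho$ is the largest Hessian rank of a linear combination of its components.

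**Key words:** Mixed integer programming, Nonconvex programming, Polynomial optimization, Formulation size, Fast multiplication

## 1. Introduction

A common way to obtain dual bounds for a nonconvex problem is to replace each nonlinear term by a new variable and relax the equation that defines it. For a product, the inequalities of McCormick [18] give a relaxation of constant size and constant error. Any smaller error $\varepsilon=2^{-\nu}$ can be reached by partitioning the domain and selecting a piece with the binary variables of a mixed integer linear program (MILP).

Several formulations do this with only $O(\nu)$ variables and constraints. For bilinear terms, one factor is expanded in binary [8, 12, 14], and for squares the domain is folded repeatedly [4, 10], as in the approximation of the second-order cone by Ben-Tal and Nemirovski [5]. Gomez-Abejon and Hicks [13] derive such formulations from affine symmetries. They also prove that order $\nu$ is minimal for a single conical, trigonometric, quadratic or bilinear constraint.

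However, problems have many nonlinear terms, and these share variables. Existing formulations share the binary variables between terms, but each term still gets order $\nu$ continuous variables and constraints of its own. For instance, all five relaxations of dense quadratic programs compared by Beach et al. [2, 3] have order $n^2\nu$ constraints [3, Table 1]. Since the bound for one term is tight, one might expect the bound for the system to be tight as well.

We show that it is not. The number of terms and the cost of accuracy combine almost additively, as Table 1 illustrates. In particular, all products of $n$ variables in $[0,1]$ can be enforced within error $2^{-n^{0.99}}$ by a MILP with $O(n^2)$ variables and constraints, the same order as the McCormick relaxation.

**Table 1.** Relaxations of $W=xx^\top$ over $[0,1]^n$ with entrywise error $2^{-\nu}$, for $\nu\geq8$ and fixed $\delta>0$

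| Formulation | Binary variables | Variables and constraints |
|---|---|---|
| Smallest in [2, 3, 8] | $O(n\nu)$ | $\Theta(n^2\nu)$ |
| Theorem 3(a) | $O(n\nu)$ | $(n^2+n\nu)\nu^{o(1)}$, also counting nonzeros |
| Theorem 3(b) | $O(n\nu)$ | $O(n^2+n\nu^{1+\delta})$ |
| Any formulation (proof of Theorem 4) | $\Omega(n\nu)$ | $\Omega(n^2+n\nu)$ |

The tools come from algebraic complexity. We use the multiplication scheme of Toom [19] and Cook [9], together with approximate bilinear algorithms and Bini's way of making them exact [6]. That many copies of a task can be cheaper together than apart is familiar from Boolean circuits [20] and secret sharing [1]. The new step is to let the digits of one variable act on many continuous variables at once, without discretizing those variables or the products. The lower bounds on size use the standard midpoint argument [13, 17].

Section 2 gives two formulations for products with a common factor. Section 3 applies them to polynomial systems and proves that the resulting sizes are optimal or nearly so. Section 4 studies coefficient lengths and behavior under branching, and Section 5 concludes.

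## 2. General Construction

We first fix how formulations are measured. All logarithms are in base 2.

DEFINITION 1. A *formulation* of a set $R$ is a finite system of linear equations and inequalities, with real coefficients and with continuous and binary variables, whose solution set projects onto $R$. Its *size* is the number of variables plus the number of constraints. Its *nonzeros* are its nonzero coefficients.

DEFINITION 2. An *$\varepsilon$-relaxation* of $w=F(x)$, where $F:[0,1]^n\to\mathbb R^p$, is a subset of $[0,1]^n\times\mathbb R^p$ that contains the graph of $F$ and on which $\|w-F(x)\|_\infty\leq\varepsilon$. We write $\sigma_F(\varepsilon)$ for the least size of a formulation of an $\varepsilon$-relaxation, and $\nu=\log\varepsilon^{-1}$.

We use two standard devices. If $c\in\{0,1\}$ and $|u|\leq M$, then $p=cu$ is equivalent to

$$|p|\leq Mc,\qquad |u-p|\leq M(1-c). \tag{1}$$

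Also, a Boolean circuit can be written with $O(1)$ nonzeros per gate, using continuous variables that are forced to their correct values whenever the inputs are binary [21]. A negation is $1-c$, and a conjunction is given by $\max(0,c+c'-1)\leq c''\leq\min(c,c')$.

Let $D_b=\{\sum_{i=1}^b2^{-i}z_i:z\in\{0,1\}^b\}$, and call the $z_i$ *digits*. The set we need to formulate is

$$\Pi(m,b)=\{(x,y,w):x\in D_b,\ y\in[-1,1]^m,\ w=xy\}.$$

The usual formulation applies (1) to all $mb$ products $z_iy_j$. We will instead encode the digits in one polynomial and the vector $y$ in another, and multiply the two polynomials by evaluation and interpolation.

LEMMA 1. *Let $k,l\geq1$, let $L=k+l-1$, and let $\theta_1,\dots,\theta_l$ be distinct reals. There are matrices $A\in\mathbb R^{l\times L}$ and $B\in\mathbb R^{L\times l}$ such that every polynomial $X$ of degree less than $k$ satisfies*

$$A\operatorname{diag}\big(X(0),\dots,X(L-1)\big)B=\operatorname{diag}\big(X(\theta_1),\dots,X(\theta_l)\big). \tag{2}$$

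*Proof.* Given $y\in\mathbb R^l$, let $Y$ be the polynomial of degree less than $l$ with $Y(\theta_j)=y_j$, and set $By=(Y(0),\dots,Y(L-1))$. Let $A$ map the values at $0,\dots,L-1$ of a polynomial of degree less than $L$ to its values at the $\theta_j$. The product $XY$ is such a polynomial, which gives (2). □

If $X$ has small integer coefficients, the left side of (2) only needs products with short integers. The right side multiplies each coordinate by a different number, while we need the same number for all of them. There are two ways to correct this. The first is to cancel the differences by extrapolation, which is cheap when $X$ has several variables and low degree.

THEOREM 1. *Let $m,b\geq2$ and $\mu=\min(m,b)$. The set $\Pi(m,b)$ has a formulation with*

$$(m+b)\,2^{O(\sqrt{\log\mu})}$$

*nonzeros whose only binary variables are the $b$ digits of $x$. Its coefficients are rational, with at most $b^{1+o(1)}$ bits and absolute value at most $2^{b^{o(1)}}$.*

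*Proof.* Let $r=\lceil\sqrt{\log\mu}\rceil$, $k=2^r$ and $N=k^r$, so that $\mu\leq N\leq4^r\mu$. Pad the digits and the coordinates of $y$ with zeros and cut both into blocks of length $N$. There are $\lceil\max(m,b)/N\rceil$ pairs of blocks, and $w$ is obtained by adding their products with weights $1,2^{-N},2^{-2N},\dots$. It is therefore enough to formulate $\Pi(N,N)$ with $N2^{O(r)}$ nonzeros.

Index the coordinates of $y$ by $S=\{0,\dots,k-1\}^r$, and define

$$X(t)=\sum_{a\in S}z_{1+a_1+a_2k+\dots+a_rk^{r-1}}\,t_1^{a_1}\cdots t_r^{a_r},\qquad \theta=\big(2^{-1},2^{-k},\dots,2^{-k^{r-1}}\big).$$

Then $X(\theta)=2x$. Let $T=\{0,\dots,2k-2\}^r$ and $\Delta=\operatorname{diag}(X(t))_{t\in T}$. For an integer $h\geq1$ and each $i\leq r$, apply Lemma 1 with $l=k$ and the nodes $\theta_i,\theta_i+h,\dots,\theta_i+(k-1)h$. Let $A_h$ and $B_h$ be the Kronecker products of the $r$ resulting matrices $A$ and $B$, respectively. Then

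$$A_h\Delta B_h=\operatorname{diag}\big(X(\theta+ha)\big)_{a\in S}.$$

Indeed, for each monomial of $X$ this is a Kronecker product of identities (2), and both sides are linear in $X$.

For each $a$, the polynomial $h\mapsto X(\theta+ha)$ has degree less than $rk$, so its finite difference of order $rk$ vanishes. Its value at $h=0$ is $2x$. Hence

$$xy=\frac12\sum_{h=1}^{rk}(-1)^{h+1}\binom{rk}{h}A_h\Delta B_hy. \tag{3}$$

We formulate the right side of (3). The matrices $A_h$ and $B_h$ are applied one Kronecker factor at a time, with $O(rk(2k)^r)$ nonzeros for each $h$.

Each entry of $\Delta$ is a nonnegative integer below $N(2k)^{rk}$, so it has $O(r^2k)$ bits. Evaluating $X$ one variable at a time produces all these entries with $O(rk(2k)^r)$ additions and multiplications of integers of that length. Thus a Boolean circuit with $(2k)^r(rk)^{O(1)}$ gates computes their bits from $z$. We include this circuit, and use (1) to multiply each bit of $X(t)$ by $(B_hy)_t$. The total number of nonzeros is $(2k)^r(rk)^{O(1)}=N2^{O(r)}$.

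Finally, by Lagrange's formula, every entry of a Kronecker factor is a product of fewer than $2k$ ratios. The denominators are nonzero integers of magnitude $O(rk^2)$, and the numerators are multiples of $2^{-N/k}$ of magnitude $O(rk^2)$. These entries therefore have $O(N+rk)$ bits and magnitude $2^{O(rk)}$, and $M$ in (1) can be an integer of magnitude $2^{O(r^2k)}$. Since $N\leq b^{1+o(1)}$ and $r^2k\leq b^{o(1)}$, the claims about coefficients follow. □

The second way to correct (2) is to let all the nodes $\theta_j$ approach the same point. This introduces an error, but the error can be made as small as we like without changing the size. Applied recursively, it gives a constant cost per product once $m$ is somewhat larger than $b$.

DEFINITION 3. An *$(m,b)$-multiplier of length $s$* is a linear subspace $\mathcal C\subseteq\mathbb R^s$ with a linear form $\ell:\mathcal C\to\mathbb R$ such that:

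1. Every integer in $[0,2^b)$ equals $\ell(c)$ for some $c\in\mathcal C\cap\{0,1\}^s$.
2. The linear map $c\mapsto\ell(c)I_m$ on $\mathcal C$ is a limit of maps $c\mapsto A\operatorname{diag}(c)B$, with $A\in\mathbb R^{m\times s}$ and $B\in\mathbb R^{s\times m}$.

Let $s(m,b)$ be the least length of an $(m,b)$-multiplier.

A subspace of dimension $e$ has at most $2^e$ binary points, because it projects injectively onto some $e$ coordinates. So every multiplier has $s\geq\dim\mathcal C\geq b$, and binary expansion gives $s(1,b)=b$.

LEMMA 2. *The function $s$ is nondecreasing and subadditive in each argument, and for all $k,l\geq1$,*

$$s(lm,kb)\leq(k+l-1)\,s\big(m,\ b+\lceil k\log(k+l)\rceil\big). \tag{4}$$

*Proof.* Monotonicity is immediate. For subadditivity in $m$, use the subspace $\{(c,c'):\ell(c)=\ell'(c')\}$ of $\mathcal C\times\mathcal C'$ with block diagonal matrices. For subadditivity in $b$, use $\mathcal C\times\mathcal C'$ with the form $\ell(c)+2^b\ell'(c')$.

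For (4), let $L=k+l-1$, and let $(\mathcal C',\ell')$ be a shortest multiplier for the parameters on the right. Let $\mathcal C$ consist of the tuples $c=(c^0,\dots,c^{L-1})\in(\mathcal C')^L$ for which some polynomial $X$ of degree less than $k$ satisfies $X(t)=\ell'(c^t)$ for $t=0,\dots,L-1$. This polynomial is unique and linear in $c$. Set $\ell(c)=X(2^b)$.

Given an integer in $[0,2^{kb})$, take its digits in base $2^b$ as the coefficients of $X$. Each $X(t)$ is then an integer in $[0,2^b(k+l)^k)$, so it equals $\ell'(c^t)$ for some binary $c^t\in\mathcal C'$. This proves the first condition.

The second condition for $\mathcal C'$ shows that $c\mapsto\operatorname{diag}(X(0),\dots,X(L-1))\otimes I_m$ is a limit of maps $A\operatorname{diag}(c)B$. Such limits are closed under multiplication by fixed matrices and under further limits. By (2), they include $c\mapsto\operatorname{diag}(X(\theta_1),\dots,X(\theta_l))\otimes I_m$ for any distinct nodes. Letting all nodes tend to $2^b$ gives $\ell(c)I_{lm}$. □

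For example, $k=l=2$ gives $s(2,2b)\leq3b+12$, where the usual formulation has $4b$ binary products.

THEOREM 2. *Let $m,b\geq2$ and $\delta,\eta>0$. For each bound below, some set $R$ with*

$$\Pi(m,b)\subseteq R\subseteq\{(x,y,w):x\in D_b,\ y\in[-1,1]^m,\ \|w-xy\|_\infty\leq\eta\}$$

*has a formulation of at most that size:*

*(a) $O(m+b^{1+\delta})$, with the digits of $x$ as the only binary variables;*

*(b) $O(b+m^{1+\delta})$;*

*(c) $O((m+b)\log^2\min(m,b))$;*

*(d) $(7+o(1))b$, for fixed $m$ and $b\to\infty$.*

*No bound depends on $\eta$, and the constants in (a)–(c) depend at most on $\delta$.*

*Proof.* Take a multiplier of length $s$. Choose $A$ and $B$ so that $\|A\operatorname{diag}(c)By-\ell(c)y\|_\infty\leq\eta/2$ for all binary $c\in\mathcal C$ and $y\in[-1,1]^m$. A suitable $R$ is defined by

$$\begin{cases}x=\sum_{i=1}^b2^{-i}z_i=2^{-b}\ell(c), & z\in\{0,1\}^b,\quad c\in\mathcal C\cap\{0,1\}^s,\\ p_e=c_e(By)_e & \forall e\in\{1,\dots,s\},\\ \|w-2^{-b}Ap\|_\infty\leq\eta/2, & y\in[-1,1]^m,\end{cases} \tag{5}$$

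with the middle line written using (1). There are $2s+b$ auxiliary variables, $4s$ inequalities from (1), and at most $s-b$ equations for $\mathcal C$. The size is thus at most $7s+O(m)$, and it remains to bound $s(m,b)$.

For (a) and (b), fix $0<\gamma\leq1/2$. Start with $m_0=1$ and a large constant $b_0=s_0$, and define

$$k_j=\lceil b_j^\gamma\rceil,\qquad l_j=\lceil k_j^{1\pm\gamma}\rceil,$$

$$m_{j+1}=l_jm_j,\qquad b_{j+1}=k_j\big(b_j-\lceil k_j\log(k_j+l_j)\rceil\big),\qquad s_{j+1}=(k_j+l_j-1)s_j,$$

with the plus sign for (a) and the minus sign for (b). By (4), $s(m_j,b_j)\leq s_j$. We have

$$b_{j+1}=k_jb_j\big(1-O(b_j^{-1/3})\big),\qquad k_j+l_j-1=\max(k_j,l_j)\big(1+O(k_j^{-\gamma})\big).$$

If $b_0$ is large enough, then $2b_j\leq b_{j+1}\leq2b_j^{1+\gamma}$. These error terms, and those from rounding $l_j$, are therefore summable. It follows that

$$b_j=\Theta(k_0\cdots k_{j-1}),\qquad m_j=\Theta(b_j^{1\pm\gamma}),\qquad s_j=\Theta(\max(m_j,b_j)).$$

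For (a), take the first $j$ with $b_j\geq b$. Then $b_j=O(b^{1+\gamma})$, and

$$s(m,b)\leq\lceil m/m_j\rceil s_j=O\big(m+b^{(1+\gamma)^2}\big).$$

The $\lceil m/m_j\rceil$ copies can all use the same vector $c\in\{0,1\}^{s_j}$. The proof of Lemma 2 computes this vector from $z$ in $j=O(\log b)$ rounds. The round with index $i<j$ produces $s_j/s_i$ integers of $b_i\leq s_i$ bits. Each takes $k_i=O(b^\gamma)$ steps of Horner's rule at a point with $O(\log b)$ bits. A circuit with $b^{1+O(\gamma)}$ gates therefore computes $c$, and after including it we can declare $c$ continuous. Taking $\gamma$ small proves (a).

For (b), take the first $j$ with $m_j\geq m$. Then $b_j=O(m^{(1+\gamma)/(1-\gamma)})$ and $s(m,b)\leq\lceil b/b_j\rceil s_j=O(b+b_j)$. Again we take $\gamma$ small.

For (c), use (4) with $k=l=\lceil b^{1/3}\rceil$ to get $s(b,b)\leq2k\,s(b',b')$, where $b'=\lceil b/k\rceil+\lceil k\log2k\rceil=(1+o(1))b/k$. Since $\log b'=(2/3+o(1))\log b$,

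$$\frac{s(b,b)}{b\log^2b}\leq\Big(\frac89+o(1)\Big)\frac{s(b',b')}{b'\log^2b'}.$$

By induction $s(b,b)=O(b\log^2b)$, and subadditivity in the larger argument gives (c).

For (d), use $l=m$ and $k=\lceil b^{1/3}\rceil$ to get

$$s(m,b)\leq(k+m-1)\big(\lceil b/k\rceil+\lceil k\log(k+m)\rceil\big)=(1+o(1))b.\qquad\square$$

## 3. Optimal Formulations

We apply these results through the following model. A *product system* consists of linear constraints that bound all variables and imply $x\in[0,1]^n$, requirements $u_i\in D_{b_i}$ for some of the variables, and $m_i$ equations of the form $v=u_iy$ for each $i$. The result of one product may be a factor in another. After scaling, and padding so that $m_i\geq2$, the equations for $u_i$ form a copy of $\Pi(m_i,b_i)$.

LEMMA 3. *Let $F$ be continuous, and suppose that a product system projects onto an $\varepsilon/2$-relaxation of $w=F(x)$. Replacing each copy of $\Pi(m_i,b_i)$ by a set from Theorem 2, with $\eta$ small enough, gives an $\varepsilon$-relaxation.*

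*Proof.* No solution is lost. Let $K_\eta$ be the solution set when the scaled product equations only have to hold within $\eta$. These sets are compact and decrease to $K_0$. Since $K_0$ lies in the relatively open set $\{\|w-F(x)\|_\infty<\varepsilon\}$, so does $K_\eta$ for small $\eta$. □

### 3.1. Polynomial Constraints

An *expression* is built from variables and real constants by additions and multiplications. Its *length* is its number of symbols, with repeated subexpressions counted each time.

THEOREM 3. *Let the components of $F:[0,1]^n\to\mathbb R^p$ be given by expressions of total length $m$, and let $\Lambda\geq1$ be a Lipschitz constant of $F$ in the maximum norm. Let $0<\varepsilon\leq1$ and $b=\lceil\log(4\Lambda/\varepsilon)\rceil$. Then $w=F(x)$ has $\varepsilon$-relaxations formulated with:*

*(a) $nb$ binary variables and $(m+nb)2^{O(\sqrt{\log b})}$ nonzeros;*

*(b) $nb$ binary variables and size $O(m+nb^{1+\delta})$, for any fixed $\delta>0$;*

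*(c) size $O((m+nb)\log^2b)$.*

*Proof.* The constraints

$$u\in D_b^n,\qquad 0\leq x_i-u_i\leq2^{-b}\quad\forall i,\qquad\|w-F(u)\|_\infty\leq\varepsilon/4$$

define an $\varepsilon/2$-relaxation. For an expression $E$ and a variable $y$, we define a variable equal to $yE(u)$ recursively, using

$$y(E_1+E_2)=yE_1+yE_2,\qquad y(E_1E_2)=(yE_1)E_2.$$

Starting from $y=1$, this represents $F(u)$ with linear constraints that have $O(m)$ nonzeros, and one product by $u_i$ for each occurrence of $x_i$. We obtain a product system with $\sum_im_i=O(m+n)$. Theorem 1 gives (a). Lemma 3 and parts (a) and (c) of Theorem 2 give the other two bounds. □

### 3.2. Quadratic and Monomial Constraints

For systems of monomials, we can nearly match the upper bounds on every instance and at every accuracy. Let $\tau$ be the least cardinality of a set $V$ of variables such that every monomial has degree at most one in the variables outside $V$. For products $w_{ij}=x_ix_j$ indexed by the edges of a graph, $\tau$ is the vertex cover number.

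THEOREM 4. *Let $F$ consist of $m$ distinct monomials of degrees between $2$ and $d$, with every variable occurring in one of them. For all $\varepsilon\leq1/4$,*

$$c\,(m+\tau\nu)\ \leq\ \sigma_F(\varepsilon)\ \leq\ C\,(m+\tau\nu)\log^2\nu,$$

*where $c,C>0$ depend only on $d$. For fixed $d$ and $0<\delta<1$, we also have $\sigma_F(\varepsilon)=O(m+\tau\nu^{1+\delta})$. If each variable occurs in at most $\nu^{1-\delta}$ monomials, then $\sigma_F(\varepsilon)=\Theta(m+\tau\nu)$.*

*Proof.* For the upper bounds, follow the proof of Theorem 3 with $\Lambda=d$, but round only the variables in $V$. Each monomial is obtained from its unrounded factor, or from the constant 1, by at most $d$ products. Since $n\leq dm$, the three upper bounds follow from parts (c), (a) and (b) of Theorem 2.

For the lower bound, form a graph on the variables with an edge $\{i,j\}$, possibly a loop, whenever $x_ix_j$ divides a monomial. Its vertex cover number is $\tau$, so a maximal family of disjoint edges has at least $\tau/2$ members. For each member, choose a monomial that it divides.

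Say that two members conflict if the monomial of one contains a variable of the other. Each monomial meets at most $d-2$ other members, so every subgraph of the conflict graph has average degree at most $2d-4$. That graph can therefore be colored with $2d-3$ colors, and there are $h\geq\tau/(4d)$ members without conflicts.

Set the variables of the $e$-th of these members equal to $t_e\in[1/2,1]$, and all other variables equal to 1. The $e$-th chosen monomial becomes $t_e^{a_e}$ with $2\leq a_e\leq d$, whose second derivative is at least $2^{3-d}$.

A relaxation formulated with $\beta$ binary variables is a union of at most $2^\beta$ polyhedra. If the graph points for $t$ and $t'$ lie in the same polyhedron, so does their midpoint. Its error in the $e$-th monomial is at least $2^{-d}(t_e-t_e')^2$. Each polyhedron thus covers a subset of $[1/2,1]^h$ of volume at most $(2^d\varepsilon)^{h/2}$, and

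$$\beta\geq h(\nu-d-2)/2.$$

If $\nu\geq2d+4$, this is at least $\tau\nu/(16d)$. Otherwise $\tau\nu=O(m)$. In both cases the formulation also has the $m$ variables $w$, which proves the bound. □

COROLLARY 1. *Fix $0<\delta<1$ and let $\varepsilon\leq1/4$. If $n\geq\nu^{1+\delta}$ or $n\leq\nu^{1-\delta}$, the least size of an $\varepsilon$-relaxation of $W=xx^\top$ over $[0,1]^n$ is $\Theta(n^2+n\nu)$. In the remaining range, it is within a factor $O(\log^2\nu)$ of $n^2+n\nu$.*

*Proof.* Here $m=n(n+1)/2$ and $\tau=n$, and each variable occurs in $n$ monomials. □

### 3.3. Arbitrary Fixed Systems

For a general polynomial map, rounding the original variables can be wasteful, and the size is governed by curvature instead. Define

$$\rho=\max\{\operatorname{rank}\nabla^2(\xi^\top F)(x):x\in\mathbb R^n,\ \xi\in\mathbb R^p\}.$$

The constants $1/2$ and $7$ below are the same for every degree and every number of variables and equations.

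THEOREM 5. *For every polynomial map $F:[0,1]^n\to\mathbb R^p$ that is not affine,*

$$\frac\rho2\ \leq\ \liminf_{\varepsilon\to0}\frac{\sigma_F(\varepsilon)}{\log\varepsilon^{-1}}\ \leq\ \limsup_{\varepsilon\to0}\frac{\sigma_F(\varepsilon)}{\log\varepsilon^{-1}}\ \leq\ 7\rho.$$

We need two lemmas. The first covers the graph by a $\rho$-parameter family of affine spaces. It combines an argument of Flanders [11] with the classical linearity of the fibers of a gradient map of constant rank [15]. For $q\in\mathbb R^n$ and $P\in\mathbb R^{n\times n}$, write

$$\Psi_{q,P}(x)=F(q+Px)-F(q)-DF(q)Px.$$

Basic facts on the dimension of semialgebraic sets can be found in [7].

LEMMA 4. *There is a compact semialgebraic set $\mathcal A$ of pairs $(q,P)$, of dimension at most $\rho$, such that $\Psi_{q,P}\equiv0$ for all $(q,P)\in\mathcal A$, and every $x\in[0,1]^n$ satisfies $x=q+Px$ for some $(q,P)\in\mathcal A$.*

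*Proof.* Choose $f=\xi^\top F$ attaining $\rho$. The set $U$ where $\nabla^2f$ has rank $\rho$ is open and dense. For $x\in U$, let $K_x=\ker\nabla^2f(x)$.

Write $\nabla^2(f+tF_j)(x)$ in blocks according to $K_x^\perp\oplus K_x$. For small $t$ the first block is invertible, so its Schur complement vanishes by the maximality of $\rho$. That complement is $t\nabla^2F_j(x)|_{K_x\times K_x}+O(t^2)$. Hence every $\nabla^2F_j(x)$ vanishes on $K_x\times K_x$.

By the constant rank theorem, $\nabla f$ is locally a submersion from $U$ onto a manifold of dimension $\rho$. The tangent space of that manifold at $\nabla f(x)$ is $K_x^\perp$, so $K_x$ is constant along each local fiber. It is also the tangent space of the fiber, which is therefore an open subset of $x+K_x$. By the previous paragraph, $F$ is affine on this subset. Being a polynomial, it is affine on all of $x+K_x$.

Let $P_x$ be the orthogonal projector onto $K_x$, and let $q_x=x-P_xx$. Then $\Psi_{q_x,P_x}\equiv0$. The map $x\mapsto(q_x,P_x)$ is smooth and semialgebraic on $U$. It has rank at most $\rho$, because it is constant on the local fibers. Take $\mathcal A$ to be the closure of the image of $U\cap[0,1]^n$. Its dimension is at most $\rho$, and the other properties follow by density and compactness. □

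The second lemma reaches every point of such a family with little more than $\rho$ digits per bit of accuracy, even near singular points.

LEMMA 5. *Let $\mathcal A$ be a compact semialgebraic set of dimension at most $\rho$. There is an integer $N$ such that, for every integer $\kappa\geq1$, some polynomial map $\Phi$ on $\mathbb R^\rho\times\mathbb R^N$ has the following property. As $b\to\infty$, every point of $\mathcal A$ is within $O(2^{-b})$ of $\Phi(D_b^\rho\times D_{\lceil b/\kappa\rceil}^N)$, uniformly over $\mathcal A$.*

*Proof.* We use resolution of singularities [16] in the following form. For every irreducible real algebraic set $Z\subseteq\mathbb R^e$, there is a nonsingular real algebraic set in some $\mathbb R^e\times\mathbb R^{e'}$, of the same dimension, that projects properly into $Z$ and covers $Z$ outside an algebraic subset of lower dimension.

Apply this to the components of the Zariski closure of $\mathcal A$, and then inductively to the subsets left uncovered. By properness, $\mathcal A$ is covered by the projections of finitely many compact subsets of nonsingular algebraic sets of dimension at most $\rho$. By the implicit function theorem, it is then covered by finitely many charts

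$$\{\pi(u,\phi(u)):u\in[0,1]^\rho\}.$$

Here $\pi$ is affine, $\phi$ is smooth, and there is a polynomial map $H$ with $H(u,\phi(u))=0$ and $\partial_2H(u,\phi(u))$ invertible. Charts of lower dimension ignore some coordinates of $u$.

In one chart, given a vector $v_0$ and a matrix $J$, iterate $v_{i+1}=v_i-JH(u,v_i)$. Then $v_\kappa$ is a polynomial in $(u,v_0,J)$. Suppose that $v_0$ and $J$ are within a small distance $\alpha$ of $\phi(u)$ and $\partial_2H(u,\phi(u))^{-1}$. By Taylor's theorem, the errors $e_i=\|v_i-\phi(u)\|$ satisfy $e_{i+1}=O(\alpha e_i+e_i^2)$, so $e_\kappa=O(\alpha^{\kappa+1})$.

The required $v_0$ and $J$ lie in a fixed box, which we rescale to a unit cube. Given a point of the chart, first round $u$ to $b$ digits. Then choose the entries of $v_0$ and $J$ with $\lceil b/\kappa\rceil$ digits so that $\alpha=O(2^{-b/\kappa})$. The point $\pi(u,v_\kappa)$ is within $O(2^{-b})$ of the given one.

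Finally, label the charts by distinct dyadic numbers in $[0,1)$, and combine their polynomial maps by Lagrange interpolation in one more variable. The number of variables does not depend on $\kappa$. □

*Proof of Theorem 5.* For the upper bound, fix $\kappa$, take $\mathcal A$ and $\Phi$ from the two lemmas, and consider the system

$$\begin{cases}x\in[0,1]^n,\qquad\omega\in D_b^\rho\times D_{\lceil b/\kappa\rceil}^N,\qquad(q,P)=\Phi(\omega),\\ \|x-q-Px\|_\infty\leq C2^{-b},\\ \text{every coefficient of }\Psi_{q,P}\text{ has absolute value at most }C2^{-b},\\ \|w-F(q)-DF(q)Px\|_\infty\leq C2^{-b}.\end{cases} \tag{6}$$

For a point of the graph, the quantities bounded in the last three lines vanish at some $(q,P)\in\mathcal A$. By Lemma 5, the point is feasible when the constant $C$ is large enough. Conversely, $(q,P)$ is bounded on the solutions of (6), and

$$w-F(x)=\big[w-F(q)-DF(q)Px\big]-\Psi_{q,P}(x)+\big[F(q+Px)-F(x)\big]=O(2^{-b}).$$

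So (6) defines an $\varepsilon/2$-relaxation for some $b=\nu+O(1)$.

All expressions in (6) are polynomial in $\omega$ and affine in $(x,w)$. They can be written as a product system whose numbers of linear constraints and products do not depend on $b$. Lemma 3 and Theorem 2(d) give

$$\sigma_F(\varepsilon)\leq(7+o(1))(\rho+N/\kappa)\nu.$$

Since $\kappa$ is arbitrary, the upper bound follows.

For the lower bound, choose $f=\xi^\top F$ attaining $\rho$, with $\|\xi\|_1=1$. Some principal minor of $\nabla^2f$ of order $\rho$ is a nonzero polynomial. Fixing the other coordinates, we may regard $f$ as a polynomial on a $\rho$-dimensional cube $Q$ in the unit box, on which $|\det\nabla^2f|$ is bounded away from zero.

A formulation with $\beta$ binary variables covers $Q$ by at most $2^\beta$ polytopes. Taking midpoints shows that any two points $x,x'$ of the same polytope satisfy

$$|f(x)+f(x')-2f((x+x')/2)|\leq4\varepsilon.$$

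By John's theorem, each full-dimensional polytope of the cover contains an ellipsoid $\{a+Eh:\|h\|_2\leq1\}$ such that the volume of the polytope is $O(|\det E|)$. The polynomial $f(a+Eh)+f(a-Eh)-2f(a)$ has bounded degree and absolute value at most $4\varepsilon$ on the unit ball, so its coefficients are $O(\varepsilon)$. Its quadratic part has matrix $E^\top\nabla^2f(a)E$, and taking determinants gives $|\det E|=O(\varepsilon^{\rho/2})$. Comparing volumes yields $\beta\geq\rho\nu/2-O(1)$. □

## 4. Computational Considerations

We have not run experiments, and the constants in our constructions are large. We can, however, answer two questions that bear on their use. The first is whether the long coefficients in Theorem 1 are needed.

THEOREM 6. *Suppose that a rational formulation of $\Pi(m,b)$ has $N$ nonzeros, all with numerator and denominator at most $2^\beta$ in absolute value. Then $N(\beta+1)\geq mb$.*

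*Proof.* Fixing the binary variables gives finitely many polyhedra, and $x$ is constant on each. One of them has $x=2^{-b}$ and projects onto a full-dimensional set of vectors $y$. Its implicit equations give a homogeneous system $A_yy+A_ww+A_uu=0$, where $u$ denotes the auxiliary continuous variables, whose solutions project onto $\{(y,2^{-b}y):y\in\mathbb R^m\}$. Deleting dependent columns of $A_u$ and then dependent rows does not change this projection.

The matrix $[A_w\ A_u]$ has independent columns, because $y=0$ forces $w=0$. Also, $A_y=-2^{-b}A_w-A_uU$ for some matrix $U$. Hence $[A_w\ A_u]$ is square and nonsingular, and

$$|\det[A_w\ A_u]|=2^{mb}\,|\det[A_y\ A_u]|.$$

Clear the denominators in each row. The determinant on the right becomes a nonzero integer, and a row with $N_i$ nonzeros has 1-norm at most $2^{(\beta+1)N_i}$. Hadamard's inequality gives $2^{mb}\leq2^{(\beta+1)N}$. □

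So the total encoding length of an exact formulation cannot fall below order $mb$. For $m\geq b$, Theorem 1 is optimal up to factors $b^{o(1)}$ both in its number of nonzeros and, given that number, in the length of its coefficients.

The second question is whether the linear relaxation improves as the solver branches. In the usual formulation, fixing the first $j$ digits reduces the error to $O(2^{-j})$. Almost the same rate can be kept at a small cost.

COROLLARY 2. *For $m,b\geq2$ and $0<\gamma\leq1$, the set $\Pi(m,b)$ has a formulation with $\gamma^{-1}(m+b)2^{O(\sqrt{\log b})}$ nonzeros, whose only binary variables are the digits, with the following property. Every point of its linear relaxation at which $z_1,\dots,z_j$ are binary satisfies $\|w-xy\|_\infty\leq2^{1-j/(1+\gamma)}$.*

*Proof.* Cut the digits at the positions $j_0=0$ and $j_{g+1}=\min(b,\lfloor(1+\gamma)j_g\rfloor+1)$. This gives $O(\gamma^{-1}\log b)$ groups, and we apply Theorem 1 to each. Let $x^{(g)}$ be $x$ truncated to $j_g$ digits, and let $w^{(g)}$ be the partial sum of the outputs that represents $x^{(g)}y$. Add the valid inequalities $\|w-w^{(g)}\|_\infty\leq2^{-j_g}$.

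The case $j=b$ is exact. Otherwise, take $g$ with $j_g\leq j<j_{g+1}$, so that $j\leq(1+\gamma)j_g$. The first $g$ groups have binary inputs, which forces $w^{(g)}=x^{(g)}y$. Since $|x-x^{(g)}|\leq2^{-j_g}$ throughout the linear relaxation, $\|w-xy\|_\infty\leq2^{1-j_g}$. □

## 5. Conclusion

Formulations that are minimal for one nonconvex constraint can be far from minimal when they are combined. For monomials of bounded degree over the unit box, the least size is $m+\tau\nu$ up to a factor $O(\log^2\nu)$, while relaxing each term separately takes order $m\nu$. For a fixed polynomial map, the asymptotic size per bit of accuracy is the Hessian rank $\rho$ up to an absolute constant, however many equations there are.

We do not know whether the factor $\log^2\nu$ can be removed when each rounded variable takes part in about $\nu$ products. The formulations of Theorem 2 rely on nearly coincident interpolation nodes, so they are results about size and are unsuitable for floating point solvers. The sparse formulation of Theorem 1 keeps its nodes apart. Whether a version of it pays off at practical accuracies remains to be tested.
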